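# Minimum Loss and Optimal Routing in Large, Heavily Loaded Clos Networks

Claude

*Autonomous unpublished manuscript*

*Beneš posed the problem of routing calls through a connecting network, with full knowledge of its state, so as to minimize the probability of loss. We solve this problem asymptotically for three-stage Clos networks in heavy traffic. The networks have $n$ terminals on each outer switch and about $n+c\sqrt n$ middle switches. For a fixed $\delta>0$, the number of outer switches is at least $n^{1/2+\delta}$ and at most polynomial in $n$. The traffic is such that a nonblocking network would have between $n^{\delta}$ and $n^{1/2-\delta}$ idle terminals per outer switch.*

*Under these conditions the least loss attainable by any routing rule tends to $[(4-c^2)/(4+c^2)]^2$ for $0<c<2$, and to zero for $c\ge2$. For $c<2$, every asymptotically optimal rule puts all but a vanishing fraction of its calls through the most heavily loaded middle switch that can take them. The limit can be attained while rejecting only a vanishing fraction of unblocked attempts.*

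## I. INTRODUCTION

An old piece of telephone advice says that a new call should be packed into the busiest part of the network that has room for it. Beneš [1] made it possible to ask whether this advice is right, by formulating optimal routing as a Markov decision problem. He proved that rules of this kind are optimal, to within rejection of calls, in networks with certain monotone properties, and he verified those properties in small examples. He left open what happens in large networks, whether rejecting unblocked calls helps, and whether the best rule depends on the traffic.

We take up these questions for the three-stage Clos network in heavy traffic. The main difficulty is the controller's freedom. It sees every link, and it might try to arrange the idle links in a special pattern that leaves a path between almost all pairs of switches. The independence assumptions customary in loss calculations are therefore unavailable. We show that the randomness of hangups alone forces enough independence to determine both the minimum loss and the way it must be attained.

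Sections II to IV give the model and its background, and Section V summarizes the results. Sections VI to X bound the loss of an arbitrary rule and analyze the case of equality. Section XI constructs a rule that attains the bound, and Section XII states the final theorem.

## II. NETWORKS, STATES, AND TRAFFIC

The network has a set $U$ of $r$ inlet switches, a set $V$ of $r$ outlet switches, and a set $M=\{1,\dots,m\}$ of middle switches. Each outer switch serves $n$ terminals, so there are $N=rn$ inlets and $N$ outlets. One *link* joins each outer switch to each middle switch.

A call from $u\in U$ to $v\in V$ through $x\in M$ occupies the links $(u,x)$ and $(v,x)$. The *route* $(u,v,x)$ is *free* if both links are idle. The pair $(u,v)$ is *blocked* if it has no free route. Calls in progress are never moved.

Let $k_u$ and $l_v$ be the numbers of idle terminals at $u$ and $v$, and put $K=\sum k_u=\sum l_v$. Let $F_u$ and $G_v$ be the sets of middle switches to which $u$ and $v$ have idle links. Then

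$$|F_u|=m-n+k_u,\qquad |G_v|=m-n+l_v. \tag{1}$$

A middle switch $x$ has the same number $y_x$ of idle links on each side. We put $Y(x)=y_x\sqrt n/r$.

The traffic model is that of Ref. 1. Holding times are independent and exponential with mean one, and each idle inlet-outlet pair attempts a call at rate $\lambda$. A *routing matrix* gives, for each state and attempted call, the probabilities of using the various free routes. With the remaining probability the call is rejected. Every routing matrix yields a unique equilibrium. We write $\Pr\{bl\}$ for the equilibrium fraction of attempts that are blocked or rejected.

## III. FORMULATION OF THE ASYMPTOTIC PROBLEM

Put
$$\kappa=\left(\frac{n}{\lambda r}\right)^{1/2}.$$
In heavy traffic, this is about the number of idle terminals per outer switch that a nonblocking network would have. Throughout the paper $n\to\infty$ and, for fixed $c>0$ and $\delta>0$,

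$$\frac{m-n}{\sqrt n}\to c,\qquad n^{1/2+\delta}\le r\le n^{1/\delta},\qquad n^{\delta}\le\kappa\le n^{1/2-\delta}. \tag{H}$$

Necessarily $\delta\le1/4$. Condition (H) covers every fixed $\lambda>0$ when $r\sim n^\alpha$ with $\frac12<\alpha<1$. It also covers $r=n$ with $\lambda=n^{-\alpha}$, $0<\alpha<1$.

The problem is to find the limit of the minimum of $\Pr\{bl\}$ over all routing matrices, and to describe the matrices that attain it.

## IV. PACKING AS A PRINCIPLE OF ROUTING

We say that an accepted call is *packed* if its middle switch carries strictly more calls than that of any other route free for it.

The exact results on packing known to us, apart from Ref. 1, concern worst-case traffic. The network is strictly nonblocking for $m\ge2n-1$ [2], and rearrangeable for $m\ge n$ [3]. For $r=2$, packing avoids all blocking with $\lfloor3n/2\rfloor$ middle switches [3]. For large $r$ it needs nearly $2n$ [4].

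Under random traffic, packing and repacking have been studied by simulation and approximate models [5, 6]. Coffman, Kadota, and Shepp [7] analyzed sequential hunting in a single group of servers. Hunt and Laws [8] and Kelly [9] obtained asymptotically optimal controls and bounds for trunking networks with alternate routing. We know of no earlier determination of the minimum loss for large Clos networks in a range where routing affects its limit.

A heuristic calculation suggests the answer. Suppose that attempts arrive at total rate $AN$ and take the lowest-numbered free route. Suppose also, in the manner of Lee [10], that links are independent, those at switch $x=zm$ being idle with probability $p(z)/\sqrt n$. The fraction of attempts that reach position $z$ is then $Q(z)=\exp(-\int_0^zp^2)$. Each middle switch must replace its hangups, so $Ap^2Q=1$. This gives
$$p(z)=(A-z)^{-1/2}.$$
By (1) we need $\int_0^1p=c$. For $c<2$ the solution is $A=A^*$, where

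$$A^*=\left(\frac{4+c^2}{4c}\right)^2,\qquad B(c):=1-\frac1{A^*}=\left(\frac{4-c^2}{4+c^2}\right)^2. \tag{2}$$

We set $B(c)=0$ for $c\ge2$. The proofs below do not use the assumptions of this paragraph.

## V. SUMMARY AND DISCUSSION

Under (H) we obtain the following conclusions.

(*i*) The minimum loss tends to $B(c)$. Thus negligible loss is attainable exactly when $c\ge2$.

(*ii*) For $c<2$, packing is necessary. Every asymptotically optimal rule packs all but a vanishing fraction of its calls. This applies in particular to the exact solution of the linear program in Ref. 1.

(*iii*) For $c<2$, the minimum is attained asymptotically by rules that almost never reject an unblocked call and almost always use the lowest-numbered free route.

(*iv*) Neither the limiting loss nor this description of optimal routing depends on $\lambda$ or $r$.

Table I compares $B(c)$ with $e^{-c^2}$, the value that Lee's approximation gives when the middle switches are equally loaded.

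TABLE I — MINIMUM LOSS, AND LEE'S ESTIMATE FOR EQUAL LOADS

| $c$ | 1.0 | 1.5 | 1.8 | 1.9 | 2.0 |
|---|---|---|---|---|---|
| $B(c)$ | 0.3600 | 0.0784 | 0.0110 | 0.0026 | 0 |
| $e^{-c^2}$ | 0.3679 | 0.1054 | 0.0392 | 0.0271 | 0.0183 |

These results are asymptotic, and they do not address lighter traffic than (H) allows. The rule we construct uses its few rejections to stabilize the network. We do not prove that the unmodified packing rule, with no rejections at all, attains $B(c)$ in equilibrium.

The lower bound adapts two ideas from combinatorics. The first is to approximate the pattern of idle links by a bounded function of low complexity. This is the energy-increment method of Frieze and Kannan [11] and of Trevisan, Tulsiani, and Vadhan [12], with tests on level sets as in Ref. 13. We smooth it by exponential weights [14], so that the approximating function obeys a conservation law and can serve as a price.

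The second is a counting lemma for arbitrary subsets of a sparse random set, of the kind proved by Conlon, Gowers, Samotij, and Schacht [15]; see also Nenadov [16]. The two links of a call are released together, so our random set has dependent elements. We prove the version we need directly.

## VI. CONSERVATION LAWS

Consider any sequence of routing matrices, each in equilibrium. Attempts occur at rate $\lambda K^2=N(K/r\kappa)^2$. Successes balance hangups, whose mean rate is $N-EK$. With $A=E(K/r\kappa)^2$ we therefore have

$$\Pr\{bl\}=1-\frac{1-EK/N}{A}\ge1-\frac1A. \tag{3}$$

If $A\to\infty$, the loss tends to one. **Through Section X we assume that $A$ is bounded and $c<2$.** Then $EK=O(r\kappa)=o(r\sqrt n)$, and $\Pr\{bl\}=1-1/A+o(1)$.

Let $N\varphi(u,v,x)$ be the rate, in the current state, at which calls are set up on the route $(u,v,x)$. Then

$$\sum_x\varphi(u,v,x)\le\frac{k_ul_v}{(r\kappa)^2}. \tag{4}$$

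The *flow* of a class of set-ups is its mean rate divided by $N$. The total flow is $1-o(1)$. A "random" $u$, $v$, or $x$ is chosen uniformly and independently of everything else. The symbol $\operatorname{avg}$ denotes an average over $U\times V$.

*Lemma 1:*

(*i*) *For $H\ge2$, the set-ups with $k_u>H\kappa$ or $l_v>H\kappa$ have flow $O(1/H)$. Any random set of pairs $(u,v)$ of mean size at most $\varepsilon r^2$, however it depends on the state, carries flow $O(\varepsilon^{1/3})$.*

(*ii*) *For random $u,v,x$, the variables $k_u/\kappa$, $l_v/\kappa$, and $Y(x)$ are bounded away from zero in probability.*

(*iii*) *The flow through switches with $Y(x)>s$ is at most $(m/n)\Pr\{Y(x)>s-\sqrt n/r\}$, where $x$ is random.*

*Proof:* Each of $k_u,l_v,y_x$ steps from $j$ to $j+1$ as often as from $j+1$ to $j$.

Upward steps of $k_u$ have rate at most $n$. Hence set-ups with $k_u>H\kappa$ have total mean rate at most
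$$n\sum_u\Pr\{k_u>H\kappa-1\}=O(N/H),$$
and likewise for $l_v$. By (4), a set of pairs as in (*i*) carries flow at most $H^2\varepsilon+O(1/H)$. Taking $H=2\varepsilon^{-1/3}$ proves (*i*). Upward steps of $y_x$ have rate at most $r$, which gives (*iii*).

For (*ii*), the same balance gives
$$(n-\varepsilon\kappa)\Pr\{k_u\le\varepsilon\kappa\}\le\lambda(\varepsilon\kappa+1)EK=O(n\varepsilon)+o(n),$$
and likewise for $l_v$. Applied to $y_x$, and combined with (4) and (*i*), it gives
$$\Pr\{Y(x)\le\varepsilon\}\le O(1/H)+H^2\varepsilon^2+o(1).\qquad\blacksquare$$

Fix $L\ge2$ and put $\tau=L/\sqrt n$. An idle link is *fresh* if its last call ended less than $\tau$ ago and lasted longer than $\tau$. A route is fresh if both its links are. Let $F'_u\subseteq F_u$ correspond to the fresh links at $u$. A set-up is *regular* if its route is fresh and $k_u,l_v\le L\kappa$.

*Lemma 2: The regular set-ups have flow $1-O(1/L)-o(1)$.*

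*Proof:* The mean number of idle links is $O(r\sqrt n)$. Hence idle periods of length at least $\tau$ end at mean rate $O(r\sqrt n/\tau)=O(N/L)$. Calls of length at most $\tau$ end at mean rate at most $N\tau$. These two cases account for every seizure of a link that is not fresh. Now apply Lemma 1(*i*). ∎

## VII. A PRICE FOR IDLE LINKS

Define
$$s_0=(A^*)^{-1/2}=\frac{4c}{4+c^2},\qquad s_1=(A^*-1)^{-1/2}=\frac{4c}{4-c^2},\qquad\theta=2s_1.$$
Then

$$2(s_0^{-1}-s_1^{-1})=c,\qquad s_0^{-2}-s_1^{-2}=1,\qquad s_0^2/s_1^2=B(c). \tag{5}$$

For functions on $V\times M$ put
$$\langle f,g\rangle=\frac1N\sum_{v,x} fg,\qquad \|f\|=\max_{S\subseteq V,\;T\subseteq M}|\langle1_{S\times T},f\rangle|.$$
Let $X(v,x)$ equal $\sqrt n$ if the link $(v,x)$ is fresh, and zero otherwise. By (1), $E\langle1,X\rangle\le c+o(1)$.

*Lemma 3: There is a random function $w:V\times M\to[0,\theta]$, called the price, drawn from a distribution that depends only on $X$, with the following properties.*

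(*i*) *Its values lie in a fixed set of at most $\sqrt n$ numbers. With probability tending to one, $w$ belongs to a fixed family of at most $2e^{r\sqrt n}$ functions.*

(*ii*) *There is a variable $\Delta\ge0$ with $E\Delta\to0$ such that, for all $S\subseteq V$, $T\subseteq M$, and intervals $I\subseteq[0,\theta]$, the set $C=(S\times T)\cap\{w\in I\}$ satisfies $\langle1_C,w-X\rangle\le\Delta$. If $\theta\notin I$, then also $\langle1_C,X-w\rangle\le\Delta$.*

(*iii*) $\displaystyle E\sum_{\rm regular}\varphi(u,v,x)\,w(v,x)\le c+o(1).$

*Proof:* Let $\eta=\theta/\lceil n^{\delta/4}\rceil$, and consider functions with values in $\{0,\eta,\dots,\theta\}$. A *move* is specified by $S$, $T$, an interval $I$ of these values, and a sign. It adds $\pm\eta$ to a function $w$ on $(S\times T)\cap\{w\in I\}$. We require $\theta\notin I$ for the plus sign and $0\notin I$ for the minus sign. The number $D$ of moves satisfies $\log D=O(r+n)$.

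A finite word $\omega$ of moves, applied to the zero function, produces a function $w_\omega$. Put
$$\Psi(w)=\langle w,X\rangle-\tfrac12\langle w,w\rangle,\qquad\beta=rn^{(1-\delta)/2},$$
$$\Phi=\log\sum_\omega D^{-2|\omega|}e^{\beta\Psi(w_\omega)}.$$
Draw $\omega$ with probability proportional to its term in this sum, and set $w=w_\omega$.

(*i*) The empty word contributes 1 to the sum. The words longer than $r\sqrt n/\log D$ contribute at most $2\exp(\beta\theta\langle1,X\rangle-r\sqrt n)$, which tends to zero in probability. There are at most $2e^{r\sqrt n}$ other words.

(*ii*) Let $\Delta$ be the largest value of $\pm\langle1_C,X-w\rangle$ over all moves. The stated inequalities hold with this $\Delta$, since the level $w=0$ contributes nothing positive to $\langle1_C,w-X\rangle$.

Appending a maximizing move to $\omega$ raises $\Psi$ by at least $\eta\Delta-\eta^2$. Distinct words have distinct extensions, so, given $X$,
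$$E\,e^{\beta(\eta\Delta-\eta^2)}\le D^2.$$
Jensen's inequality and (H) now give
$$E\Delta\le\eta+\frac{2\log D}{\beta\eta}=O(n^{-\delta/4}).$$

(*iii*) Let $\bar w$ be the mean of $w$ given $X$, and put $\epsilon_n=\beta\sqrt n/N=n^{-\delta/2}$. When the link $(v,x)$ becomes fresh $(+)$ or ceases to be fresh $(-)$, the change in $\Phi$ is
$$\log E\{e^{\pm\epsilon_nw(v,x)}\mid X\}\le\pm\epsilon_n\bar w(v,x)+\epsilon_n^2\theta^2,$$
where $X$ is taken just before the change. Such changes occur at mean rate at most $2N$. Each link becomes fresh at rate at most one, and each regular set-up removes a fresh outlet link. Since $\Phi$ is stationary and $\bar w\ge0$,
$$E\sum_{\rm regular}\varphi\,\bar w\le E\langle1,\bar w\rangle+2\epsilon_n\theta^2.$$
By (*ii*), $E\langle1,\bar w\rangle\le E\langle1,X\rangle+o(1)\le c+o(1)$. ∎

## VIII. A POISSON LAW VALID FOR ALL RULES

The price of a route $(u,v,x)$ is $w(v,x)$. For an interval $I\subseteq[0,\theta)$, let $h_I(u,v)$ be the number of fresh routes from $u$ to $v$ with price in $I$, and put
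$$\Lambda_I(u,v)=\frac1{\sqrt n}\sum_{x\in F'_u,\;w(v,x)\in I}w(v,x).$$
On average, $h_I$ vanishes as often as a Poisson variable with mean $\Lambda_I$ would.

*Lemma 4: The supremum of*
$$\left|\operatorname{avg}a_ub_v\left(1[h_I=0]-e^{-\Lambda_I}\right)\right| \tag{6}$$
*over all such intervals $I$ and all weights $a_u,b_v\in[0,1]$ tends to zero in mean.*

*Proof:* Condition on the state $\tau$ time units ago. The calls then in progress have since *ended* independently, each with probability at most $\tau$, whatever the routing rule. Let $\mathcal R$ be the set of links of the ended calls. It contains every fresh link.

Let $F$ be the set of fresh inlet links, let $G$ be the set of fresh outlet links with price in $I$, and let $q=w\,1[w\in I]$. By Lemma 3, $\|\sqrt n\,1_G-q\|\le\Delta$. With probability tending to one, $q$ lies, for every $I$, in a fixed family $\mathcal Q$ of at most $e^{2r\sqrt n}$ functions with values in $[0,\theta]$.

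Expression (6) depends only on $F,G,q,a,b$. It therefore suffices to prove the following. Given $\varepsilon>0$, there is $\gamma>0$ such that, with probability at least $1-\varepsilon-o(1)$, (6) is at most $4\varepsilon$ for *all* $F,G\subseteq\mathcal R$, all $q\in\mathcal Q$ with $\|\sqrt n\,1_G-q\|\le\gamma$, and all $a,b$. By convexity we may take $b_v\in\{0,1\}$.

Split $M$ into $J$ nearly equal blocks $M_j$, and $V$ into $J'$ nearly equal parts $V_i$. The constants will be chosen in the order $J,J',\gamma$. By Chernoff's bound and (H), with probability tending to one:

(a) each $u$ has at most $2L\sqrt n/J$ links of $\mathcal R$ into each block;

(b) each $x$ has at most $2Lr/(J'\sqrt n)$ links of $\mathcal R$ into each part. In particular, at most $3Lr\sqrt n$ calls have ended.

*Reduction to linear terms.* Let $h_j$ and $\Lambda_j$ be the contributions of $M_j$ to $h_I$ and $\Lambda_I$. Then
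$$1[h_I=0]-e^{-\Lambda_I}=\sum_j\Pi_j\left(1[h_j=0]-e^{-\Lambda_j}\right),$$
where
$$\Pi_j=\prod_{j'<j}1[h_{j'}=0]\prod_{j'>j}e^{-\Lambda_{j'}}\in[0,1].$$
The $j$th parenthesis differs from $\Lambda_j-h_j$ by at most $(h_j-1)_++\Lambda_j^2/2$. By (a), $\sum_j\Lambda_j^2/2\le2L^2\theta^2/J$.

The sum $\sum_j(h_j-1)_+$ is largest when $F$ and $G$ exhaust $\mathcal R$. In that case, bound it by the number of ended calls from $u$ to $v$, plus the number of pairs of other routes counted in a common block. Each of those other routes requires two distinct calls to have ended. The mean of the average of this bound is at most
$$\frac{N\tau}{r^2}+\frac12\sum_j(|M_j|\tau^2)^2\le\frac{L^4}{J}+o(1).$$
For large $J$, both errors therefore average at most $\varepsilon$, with probability at least $1-\varepsilon-o(1)$.

*The linear terms.* Put
$$e_{ij}(u,x)=\frac1r\sum_{v\in V_i}b_v\Pi_j(u,v)\left[\sqrt n\,1_G(v,x)-q(v,x)\right].$$
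What remains of (6) is at most

$$\sum_{i,j}\frac1{r\sqrt n}\sum_{(u,x)\in F,\;x\in M_j}|e_{ij}(u,x)|. \tag{7}$$

By (b), $|e_{ij}|\le2(L+\theta)/J'$. For each $u$, the norm condition gives $\sum_x|e_{ij}(u,x)|\le2\gamma n$. Hence the set
$$\mathcal E=\{(u,x):x\in M_j,\ |e_{ij}(u,x)|>\sqrt\gamma\}$$
has at most $2\sqrt\gamma N$ elements.

Fix $i,j$. The set $\mathcal E$ is determined by $b$, $q$, the part of $G$ at $V_i$, and the part of $F$ outside $M_j$. Reveal the fate of all calls that go to $V_i$ or avoid $M_j$. If at most $3Lr\sqrt n$ of them have ended, the number of possible sets $\mathcal E$ is at most
$$2^r\,e^{2r\sqrt n}\,2^{6Lr\sqrt n}\le e^{9Lr\sqrt n}.$$

For each possible $\mathcal E$, count the unrevealed calls that have ended and have their inlet link in $\mathcal E$. This is a sum of independent indicators with mean at most $2\sqrt\gamma Lr\sqrt n$. It exceeds $r\sqrt n/J'$ with probability at most
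$$(2e\sqrt\gamma LJ')^{r\sqrt n/J'},$$
which is below $e^{-10Lr\sqrt n}$ for small $\gamma$. With probability tending to one, then, no possible $\mathcal E$ has a count above $r\sqrt n/J'$.

The revealed calls through $M_j$ all go to $V_i$. By (b), at most $3Lr\sqrt n/J'$ of them have ended. Thus $|F\cap\mathcal E|\le(3L+1)r\sqrt n/J'$, and (7) is at most
$$3LJJ'\sqrt\gamma+\frac{2(3L+1)(L+\theta)J}{J'}.$$
Choose $J'$, and then $\gamma$, so that each term is at most $\varepsilon$. ∎

Lemmas 2 to 4 hold for every fixed $L$. From now on we let $L\to\infty$ so slowly that their $o(1)$ errors, even when multiplied by $L^2$, still tend to zero, and so that $L\kappa=o(\sqrt n)$.

## IX. THE LOWER BOUND

*Theorem 1: Assume (H) with $c<2$. Every sequence of routing matrices satisfies $\liminf\Pr\{bl\}\ge B(c)$.*

*Proof:* By (3), it suffices to show that $\liminf A\ge A^*$ when $A$ is bounded. Define
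$$g(s)=\begin{cases}1&0\le s\le s_0,\\ s_0^2/s^2&s_0\le s\le s_1,\\ B(c)&s_1\le s\le\theta,\end{cases}\qquad\Gamma(t)=\int_t^\theta g(s)\,ds.$$
On these three intervals $t\Gamma(t)$ equals $s_0^2-(s_0-t)^2$, $s_0^2$, and $s_0^2-B(c)(t-s_1)^2$, respectively. Hence

$$t\Gamma(t)\le s_0^2. \tag{8}$$

Integration, using (5), gives $\int_0^\theta g=2s_0$ and $\int_0^\theta g\log g=-cs_0^2$. Therefore
$$\Omega:=\int_0^\theta(1-g+g\log g)\,ds=2(s_1-s_0)-cs_0^2.$$
Convexity of the exponential gives

$$1-e^{-\Lambda}\le1-g+g\log g+g\Lambda, \tag{9}$$

with equality only at $\Lambda=-\log g$.

Put $a_u=(k_u/\kappa)1[k_u\le L\kappa]$, and define $b_v$ in the same way from $l_v$. Let $w_{\min}(u,v)$ be the least price of a fresh route from $u$ to $v$, or $\theta$ if there is none. Then

$$\begin{aligned}
\theta-c-o(1)&\le E\sum_{\rm regular}\varphi\,(\theta-w)\\
&\le E\operatorname{avg}a_ub_v\,(\theta-w_{\min})\\
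&=E\operatorname{avg}a_ub_v\int_0^\theta\left(1-e^{-\Lambda_{[0,s]}}\right)ds+o(1)\\
&\le E\operatorname{avg}a_ub_v\Big[\Omega+\frac1{\sqrt n}\sum_{x\in F'_u}w(v,x)\,\Gamma(w(v,x))\Big]+o(1)\\
&\le2(s_1-s_0)A+o(1).
\end{aligned} \tag{10}$$

The first line follows from Lemmas 2 and 3(*iii*), and the second from (4). The third is Lemma 4, since $\theta-w_{\min}=\int_0^\theta1[h_{[0,s]}>0]\,ds$. The fourth is (9). The last uses (8), together with $|F'_u|\le(c+o(1))\sqrt n$ whenever $a_u>0$.

Finally,
$$\frac{\theta-c}{2(s_1-s_0)}=\frac{(4+c^2)^2}{16c^2}=A^*.\qquad\blacksquare$$

## X. NECESSITY OF PACKING

*Theorem 2: Assume (H) with $c<2$, and let a sequence of routing matrices have $\Pr\{bl\}\to B(c)$. Then the fraction of accepted calls that are packed tends to one. For a random middle switch, $Y(x)$ converges in distribution to the law with density $2t^{-3}$ on $[s_0,s_1]$.*

*Proof:* By (3), $A\to A^*$. Every inequality in (10) is therefore an equality to within $o(1)$.

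*Step 1: The distribution of prices.* For random $u,v$, the weight $a_ub_v$ is bounded away from zero in probability, by Lemma 1(*ii*) and because $L\to\infty$. Near-equality in the fourth line of (10) thus gives
$$\int_0^\theta\min\{1,\ |\Lambda_{[0,s]}+\log g(s)|\}\,ds\to0$$
in probability. By monotonicity in $s$ and continuity of $g$, it follows that $\Lambda_{[0,s]}\to-\log g(s)$ in probability for each $s\in(0,\theta)$.

Place a mass $n^{-1/2}$ at $w(v,x)$ for each $x\in F'_u$. We have shown that, on compact subsets of $(0,\theta)$, this measure converges weakly in probability to the density $2t^{-2}$ on $[s_0,s_1]$. By (5), the limit has mass $c$. But $|F_u|/\sqrt n\to c$ in mean, so no mass is left over. In particular, the mean number of idle inlet links that are not fresh is $o(r\sqrt n)$. Averaging over $u$, we also obtain, for continuous $\chi$ and random $v,x$,

$$E\{Y(x)\,\chi(w(v,x))\}\to\int_{s_0}^{s_1}\frac{2\chi(t)}{t^2}\,dt. \tag{11}$$

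*Step 2: The price is approximately $Y(x)$.* Let $\tilde w(x)$ be the average of $w(v,x)$ over $v$. By (11) and Lemma 1(*ii*), $w\ge s_0-o(1)$ in probability, and hence the same holds for $\tilde w$. Lemma 3(*ii*), with $S=V$ and $T=\{\tilde w>Y\}$, shows that $\tilde w\le Y+o(1)$ in probability.

Choose a positive function $\psi$ on $[0,\theta]$, equal to $1/t$ for $t\ge s_0/2$, with $\psi''\ge2\sigma$ for some constant $\sigma>0$. Then
$$\xi(x):=\frac{Y(x)}r\sum_v\psi(w(v,x))\ge Y(x)\psi(\tilde w(x))+\sigma Y(x)\operatorname{Var}_vw(v,x).$$
The first term on the right is at least $1-o(1)$ in probability. On the other hand, $E\xi\to1$ by (11) and (5). Since $\xi\ge0$, it follows that $\xi\to1$ in mean.

Consequently the variance tends to zero and $Y\psi(\tilde w)\to1$, both in probability. Thus

$$w(v,x)-Y(x)\to0\quad\text{in probability.} \tag{12}$$

The variables $Y\le\theta\xi$ are uniformly integrable. Applying (11) to $\chi\psi$ therefore shows that $w$, and hence $Y$, has limiting density $2t^{-3}$ on $[s_0,s_1]$. In particular, $E\langle1,w\rangle\to c$.

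*Step 3: Exceptional routes.* Fix $\varepsilon>0$ with $s_1+3\varepsilon<\theta$. Call an outlet link *true* if $w(v,x)$ and $Y(x)$ lie in the same interval $[j\varepsilon,(j+1)\varepsilon)$. By (12) and continuity of the limit law, all but a vanishing fraction of outlet links are true. They form a union of $O(1/\varepsilon)$ disjoint sets of the kind in Lemma 3(*ii*). Hence
$$E\langle1_{\rm true},X\rangle\ge E\langle1_{\rm true},w\rangle-o(1)=c-o(1).$$
By (1), the mean number of idle outlet links that are not both fresh and true is $o(r\sqrt n)$.

A link at a switch with $Y(x)\le\theta$ lies on at most $\theta r/\sqrt n$ free routes. Together with Step 1, this shows that for all but $o(r^2)$ pairs, on the average, every free route with $Y(x)\le\theta$ is fresh and has a true outlet link.

*Step 4: Near ties.* Let $f(x)$ be $\sqrt n/r$ times the number of fresh inlet links at $x$. By Chernoff's bound, $f\le2L$ with probability tending to one. On that event, Lemma 3(*ii*) gives
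$$|\operatorname{avg}(h_I-\Lambda_I)|=|\langle f\,1[w\in I],X-w\rangle|\le2L\Delta.$$
We have $1[h\ge2]\le h-1+1[h=0]$. So, by Lemma 4, the fraction of pairs with $h_I\ge2$ is at most
$$\operatorname{avg}(\Lambda_I-1+e^{-\Lambda_I})+o(1)$$
in probability. By Step 1, this is $O(\varepsilon^2)+o(1)$ if $I$ has length at most $4\varepsilon$.

Cover $[0,\theta)$ by $O(1/\varepsilon)$ such intervals, so that any two points within $2\varepsilon$ lie in a common one. We conclude that only a fraction $O(\varepsilon)+o(1)$ of pairs have two fresh routes whose prices are below $\theta$ and within $2\varepsilon$ of each other.

*Step 5: Conclusion.* Near-equality in the second line of (10) gives
$$E\sum_{\rm regular}\varphi\,(w-w_{\min})\to0.$$
By this and Lemmas 1 and 2, all set-ups outside a class of flow $O(\varepsilon^{1/3})+o(1)$ are regular, satisfy $w\le w_{\min}+\varepsilon$ and $Y(x)\le s_1+\varepsilon$, and belong to pairs that are not exceptional in Steps 3 and 4.

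Consider such a set-up through $x$. Suppose another free route, through $x'$, had $Y(x')\le Y(x)$. Both routes would be fresh and true, so both prices would be below $\theta$, and
$$w(v,x)-\varepsilon\le w(v,x')\le w(v,x)+2\varepsilon.$$
This is a near tie, which has been excluded. The call is therefore packed. Let $\varepsilon\to0$. ∎

## XI. A RULE THAT ATTAINS THE BOUND

We shall use a few rejections to make the independence assumed in Section IV nearly true. The adjustments come from the following lemma.

*Lemma 5: Let $W$ be a nonnegative matrix with positive row sums $a_i$ and column sums $b_j$, and put*
$$P_{ii'}=\sum_j\frac{W_{ij}W_{i'j}}{a_ib_j}.$$
*Suppose that $\sum_{i''}\min(P_{ii''},P_{i'i''})\ge\sigma>0$ for all $i,i'$. Let the numbers $a_i(1+e_i)$ and $b_j(1+f_j)$ have equal totals, with $|e_i|,|f_j|\le\zeta$. Then they are the row and column sums of a matrix $W_{ij}(1+\epsilon_{ij})$ with $|\epsilon_{ij}|\le5\zeta/\sigma$.*

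*Proof:* Let $R$ and $C$ be the operators of $W$-weighted averaging along rows and along columns, so that $P=RC$. We seek $\epsilon_{ij}=\xi_i+\xi'_j$. The equations are $\xi+R\xi'=e$ and $C\xi+\xi'=f$, which reduce to
$$(I-P)\xi=e-Rf.$$
The right side has $a$-weighted mean zero and oscillation at most $4\zeta$. The operator $P$ preserves this mean and contracts oscillation by the factor $1-\sigma$. So $\xi=\sum_{t\ge0}P^t(e-Rf)$ is a solution, with oscillation at most $4\zeta/\sigma$. Finally, $\epsilon_{ij}=f_j+\xi_i-(C\xi)_j$. ∎

Let $c<2$, and fix a small $\varepsilon>0$. Replace the function $(A^*-z)^{-1/2}$ by its mean on a short interval $[0,z_0]$, leaving it unchanged on $(z_0,1]$. If $z_0$ is small enough, the resulting function $p$ satisfies
$$\int_0^1p=c,\qquad\Big|A^*p(z)^2\exp\Big(-\int_0^zp^2\Big)-1\Big|\le\varepsilon.$$
The switches in $Z=\{x:x\le z_0m\}$ will absorb fluctuations. Implied constants below may depend on $\varepsilon$.

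Put $A^\circ=A^*/(1-2\varepsilon)$ and $k^\circ=\kappa\sqrt{A^\circ}$. Choose $\pi_x$ proportional to $p(x/m)$, with $\sum\pi_x=m-n+k^\circ$. Then $\pi_x\sim p(x/m)/\sqrt n$. With $Q_x=\exp(-\sum_{x'<x}\pi_{x'}^2)$, we have

$$|A^*n\pi_x^2Q_x-1|\le\varepsilon+o(1). \tag{13}$$

For a network started empty at time zero, define
$$\pi_x(t)=\pi_x+(1-\pi_x)e^{-t},\qquad\mu_x(t)=\frac{1-\pi_x}{\pi_x(t)},$$
$$k(t)=k^\circ+(n-k^\circ)e^{-t},\qquad\nu(t)=\frac{n-k^\circ}{k(t)}.$$
An initially idle link that is released at rate 1 and seized at rate $\mu_x(t)$ is idle with probability $\pi_x(t)$. Also,

$$k'=n-k-\nu k,\qquad\sum_x\pi_x(t)=m-n+k(t),\qquad\sum_x\mu_x(t)\pi_x(t)=\nu(t)k(t). \tag{14}$$

Put $\zeta=n^{-\delta/4}$, $t_1=\frac{1+\delta}2\log n$, and $t_2=\lambda N^2n$.

A *run* starts from the empty state. At each time the controller chooses rates $\rho(u,v,x)\ge0$ on the free routes. It sends an attempt from $u$ to $v$ through $x$ with probability $\rho(u,v,x)/(\lambda k_ul_v)$. The rates are the solution of least Euclidean norm of these requirements:

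**(R1)** $\sum_x\rho(u,v,x)\le\min\{\lambda k_ul_v,\ n^{(1-\delta)/2}\}$.

**(R2)** Each idle link at $x$ is seized at total rate $\mu_x(t)$. If $t\ge t_1$ and $x\in Z$, a relative error of at most $\sqrt\zeta$ is allowed.

**(R3)** For $t\ge t_1$, the total rates at $u$ and at $v$ are $\nu(t)k_u$ and $\nu(t)l_v$.

**(R4)** For $t\ge t_1$, each unblocked pair uses only its lowest-numbered free route, at a rate of at least $(1-2\varepsilon)A^*n/r$.

The run stops at time $t_2$. It stops earlier if no such rates exist, if some $k_u$ or $l_v$ leaves the range $(1\pm\zeta)k(t)$, or if some pair $(u,v)$ has more than $2n^{(1-\delta)/2}$ calls in progress.

*Lemma 6: The run reaches $t_2$ with probability tending to one.*

*Proof:* Each probabilistic estimate below is a binomial, Poisson, or Chernoff tail bound at a fixed time. It fails with probability smaller than any power of $n$, and so may be imposed at all switches at once. The comparison processes are continued after the run stops.

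Both $t_2$ and all jump rates are bounded by powers of $n$. On a sufficiently fine grid of polynomially many times, with probability tending to one, no grid interval contains two distinct jump times. The estimates then hold throughout $[0,t_2]$. We show that they exclude every cause of early stopping.

*Step 1: Independent clocks.* We use Watanabe's theorem [17]: point processes with deterministic intensities in a common filtration, and with no common jumps, are independent Poisson processes.

Let $\mu^-\le\mu^+$ be the bounds that (R2) puts on the seizure rate of a link. Give the link three clocks: *release*, of rate 1; *sure seizure*, of rate $\mu^-$; and *possible seizure*, of rate $\mu^+-\mu^-$. Real hangups are release points. A real seizure, occurring at rate $\mu$, is labeled sure with probability $\mu^-/\mu$, and possible otherwise. Independent dummy points bring each clock up to its stated rate. After the run stops, all points are dummies.

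The clocks on the inlet side are then independent Poisson processes. So are those on the outlet side, although the two sides depend on each other.

Count time zero as a release. Let $F_u^+$ consist of those $x$ for which $(u,x)$ has had no sure seizure since its last release. Define $F_u^-$ in the same way using seizures of both kinds, and define $G_v^\pm$ likewise. During the run,
$$F_u^-\subseteq F_u\subseteq F_u^+,\qquad G_v^-\subseteq G_v\subseteq G_v^+,$$
with equality outside $Z$, and everywhere for $t\le t_1$.

On either side, different links belong to the comparison sets independently. The probabilities are $\pi_x(t)(1+O(\sqrt\zeta))$, and exactly $\pi_x(t)$ in the cases of equality. In particular, $y_x\sim r\pi_x(t)$.

*Step 2: The counts stay in range.* By (R1), the number of calls of any pair is dominated by a Poisson variable of mean $n^{(1-\delta)/2}$, so it stays below twice that value.

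For $t\le t_1$ we have $k(t)\ge n^{(1-\delta)/2}$. By (1) and (14),
$$k_u-k(t)=O\big((\sqrt n+k(t))^{1/2}\log n\big)=o(\zeta k(t)).$$

After $t_1$, by (R3), $k_u$ evolves as the number idle among $n$ independent terminals, each released at rate 1 and seized at rate $\nu(t)$. Given $k_u(t_1)$, the difference between its mean and $k(t)$ decays at least as fast as $e^{-(t-t_1)}$. It therefore remains $o(\zeta k(t))$. The fluctuation about the mean is $O(\sqrt{k(t)}\log n)$, which is $o(\zeta k(t))$ because $k(t)\ge n^\delta$. The same holds for $l_v$.

*Step 3: Rates exist for $t<t_1$.* Take $\rho(u,v,x)=\mu_x(t)/y_x$ on every free route. This satisfies (R2). With $\pi=e^{-t}+n^{-1/2}$, each rate is $O(1/(r\pi^2))$.

We claim that each pair has $O(n\pi^2\log^4n)$ free routes. This is trivial if $\pi\log^2n>1$. Otherwise every link has had a sure seizure in the last $\pi\log^2n$ time units, so every free route became free in that period. During that period, routes of the pair $(u,v)$ become free at rate at most
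$$|F_u|+|G_v|+2n^{(1-\delta)/2}=O(n\pi).$$
This proves the claim.

The total rate of a pair is thus $O((n/r)\log^4n)$. This is less than $n^{(1-\delta)/2}$. It is also less than $\lambda k_ul_v$, which is at least $\frac12n^\delta n/r$. So (R1) holds.

*Step 4: Seizure rates for $t\ge t_1$.* Now $\pi_x(t)\sim\pi_x$ and $\mu_x(t)\sim1/\pi_x$. To meet (R2) and (R3), the idle links from $u$ to $Z$ must have total seizure rate
$$\alpha_u=\nu(t)k_u-\sum_{x\in F_u\setminus Z}\mu_x(t).$$
Independence outside $Z$, together with (1) and (14), gives
$$\alpha_u=\sum_{x\in Z}\mu_x(t)\pi_x(t)+O(\zeta n),\qquad|F_u\cap Z|=\sum_{x\in Z}\pi_x(t)+O(\zeta\sqrt n).$$
Let $W$ assign the common value of $\mu_x(t)$, $x\in Z$, to each idle link of $U\times Z$. Its row sums are $\alpha_u(1+O(\zeta))$.

Prescribe the row sums $\alpha_u$, and column sums proportional to $y_x$ with the same total. That total is $\nu(t)K-\sum_{x\notin Z}\mu_x(t)y_x$. Hence the same prescription on the outlet side gives the same column sums.

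To apply Lemma 5, note that $P_{uu''}$ is at least a positive constant times $1/r$ whenever $F_u\cap F_{u''}\cap Z\ne\emptyset$. The sets $F^-_u\cap Z$ and $F^-_{u'}\cap Z$ have sizes of order $\sqrt n$. Given them, the other sets $F^-_{u''}$ meet both independently, with probability bounded below. So $\sigma$ is bounded below.

We obtain seizure rates for all idle links that satisfy (R3), and satisfy (R2) with relative error $O(\zeta)$. Their totals on the two sides of each middle switch agree.

*Step 5: Counting first choices.* For $t\ge t_1$ let
$$\mathcal N_x(u)=\{v:\ x\in G_v,\ \text{and }F_u\cap G_v\text{ has no element below }x\}.$$
We claim that, uniformly in $x,u,u'$,

$$|\mathcal N_x(u)|\sim r\pi_xQ_x,\qquad|\mathcal N_x(u)\cap\mathcal N_x(u')|\ge(1-o(1))r\pi_xQ_x^2. \tag{15}$$

Bound these counts from below by requiring $x\in G^-_v$ and testing disjointness with the plus sets. Bound them from above by reversing the signs.

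Suppose first that the outlet clocks were independent of those at $u$ and $u'$. Given the latter, the bounding counts would be binomial. We have
$$\sum_{x'\in F_u^\pm,\;x'<x}\pi_{x'}=-\log Q_x+o(1),$$
and the same for $u'$. The binomial means would therefore be as in (15). Since $r\pi_x$ is at least of order $n^\delta$, (15) would follow.

To remove the supposition, consider the last $\tau'=n^{-1/2}\log^2n$ time units. Every link has a sure seizure in this window, so the comparison sets can be computed from the window alone. Within it, delete from the outlet clocks the real points caused by calls of $u$ or $u'$. Add independent dummy points at the same intensities. By Watanabe's theorem, the modified outlet clocks have the required independence.

Say that $v$ is *touched* whenever one of its clocks is modified. By (R1) and the bound on calls per pair, each $v$ is touched at rate $O(n^{(1-\delta)/2})$. The contribution of $v$ to a bounding count can change only if $v$ is touched and $(v,x)$ has a release in the window, in the original or the modified clock.

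Modifications of release clocks at $x$ occur at total rate at most 4, so there are at most $\log n$ of them. The other touches never coincide with one another or with releases at $x$. These touches and releases are therefore dominated by independent Poisson processes. The number of $v$ having both is dominated by a binomial variable of mean
$$O(r\tau'^2n^{(1-\delta)/2})=O(rn^{-1/2-\delta/2}\log^4n).$$
The counts thus change by $o(r/\sqrt n)$, which proves (15). The same estimates hold with $U$ and $V$ exchanged.

*Step 6: Route rates for $t\ge t_1$.* For each $x$, form the bipartite graph on its idle inlet and outlet links in which $u$ is joined to $v$ when $x$ gives their lowest-numbered free route. By (15), all degrees are asymptotic to $r\pi_xQ_x$. Give each edge the weight $\mu_x(t)/(r\pi_xQ_x)$.

The row and column sums are then within a factor $1+o(1)$ of the seizure rates of Step 4. By (15), every entry of $P$ is at least $(1-o(1))/y_x$. Lemma 5 yields route rates that produce exactly those seizure rates and satisfy
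$$\rho(u,v,x)\sim\frac1{r\pi_x^2Q_x}.$$
By (13), these rates satisfy (R4). They also satisfy (R1), because they are $O(n/r)$ and $\lambda k_ul_v\ge(1-o(1))A^\circ n/r$. ∎

*Theorem 3: Assume (H) with $c<2$. There are routing matrices with $\Pr\{bl\}\to B(c)$ under which a vanishing fraction of attempts are rejected while unblocked, and a fraction tending to one of accepted calls take the lowest-numbered free route.*

*Proof:* After each run, reject all calls until the network is empty, and then begin a new run. Emptying takes mean time $O(\log n)$. Attempts never occur faster than $\lambda N^2$. So the mean number of attempts made during emptying, or during the first $2\log n$ time units of a run, is $o(Nt_2)$.

In the rest of the run, $k(t)\sim k^\circ$. Attempts then occur at rate $(A^\circ+o(1))N$, and successes occur at rate $\nu K\sim N$. By (R4), an unblocked attempt is accepted, on its lowest-numbered free route, with probability at least $(1-2\varepsilon)^2-o(1)$. By Lemma 6 and the renewal-reward theorem, the long-run loss is
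$$1-1/A^\circ+o(1)=B(c)+O(\varepsilon)+o(1).$$

This rule uses a clock, which can be removed by the standard argument on transition frequencies [18]. For states $s,s'$, let $p_s$ be the long-run fraction of time in $s$, and let $j_{ss'}$ be the long-run rate of set-ups leading from $s$ to $s'$. The numbers $j_{ss'}/(\lambda p_s)$, for $p_s>0$, define a routing matrix; its other rows are arbitrary. The vector $(p_s)$ satisfies the balance equations of this matrix, and so is its equilibrium. The matrix therefore has the same frequencies of attempts, rejections, and route choices as the original rule.

Finally, let $\varepsilon\to0$ sufficiently slowly. ∎

## XII. THE OPTIMAL ROUTING THEOREM

*Theorem 4: Under (H), the minimum of $\Pr\{bl\}$ over all routing matrices tends to*
$$B(c)=\begin{cases}\left(\dfrac{4-c^2}{4+c^2}\right)^2&0<c<2,\\[2ex]0&c\ge2.\end{cases}$$
*If $c<2$, every sequence of optimal routing matrices packs a fraction tending to one of the calls it accepts.*

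*Proof:* The minimum exists by Theorem 5 of Ref. 1. For $c<2$, the assertions follow from Theorems 1, 2, and 3.

For $c\ge2$ and any $0<c'<2$, the controller can confine itself to $n+\lfloor c'\sqrt n\rfloor$ middle switches. By Theorem 3, the minimum loss is then at most $B(c')+o(1)$. Let $c'\to2$. ∎

## REFERENCES

1. Beneš, V. E., Programming and Control Problems Arising from Optimal Routing in Telephone Networks, B.S.T.J., *45*, November 1966.
2. Clos, C., A Study of Non-Blocking Switching Networks, B.S.T.J., *32*, 1953.
3. Beneš, V. E., *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, 1965.
4. Yang, Y. and Wang, J., Wide-Sense Nonblocking Clos Networks under Packing Strategy, IEEE Trans. Computers, *48*, 1999.
5. Ackroyd, M. H., Call Repacking in Connecting Networks, IEEE Trans. Commun., *27*, 1979.
6. Mun, Y., Tang, Y., and Devarajan, V., Analysis of Call Packing and Rearrangement in a Multi Stage Switch, IEEE Trans. Commun., *42*, 1994.
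7. Coffman, E. G., Kadota, T. T., and Shepp, L. A., A Stochastic Model of Fragmentation in Dynamic Storage Allocation, SIAM J. Comput., *14*, 1985.
8. Hunt, P. J. and Laws, C. N., Asymptotically Optimal Loss Network Control, Math. Oper. Res., *18*, 1993.
9. Kelly, F. P., Bounds on the Performance of Dynamic Routing Schemes for Highly Connected Networks, Math. Oper. Res., *19*, 1994.
10. Lee, C. Y., Analysis of Switching Networks, B.S.T.J., *34*, 1955.
11. Frieze, A. and Kannan, R., Quick Approximation to Matrices and Applications, Combinatorica, *19*, 1999.
12. Trevisan, L., Tulsiani, M., and Vadhan, S., Regularity, Boosting, and Efficiently Simulating Every High-Entropy Distribution, Proc. IEEE Conf. Computational Complexity, 2009.
13. Hébert-Johnson, Ú., Kim, M. P., Reingold, O., and Rothblum, G. N., Multicalibration: Calibration for the (Computationally-Identifiable) Masses, Proc. Int. Conf. Machine Learning, 2018.
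14. Cesa-Bianchi, N. and Lugosi, G., *Prediction, Learning, and Games*, Cambridge University Press, 2006.
15. Conlon, D., Gowers, W. T., Samotij, W., and Schacht, M., On the KŁR Conjecture in Random Graphs, Israel J. Math., *203*, 2014.
16. Nenadov, R., Simplified Dense Model Theorem for Random Discrete Structures, arXiv:2610.39176, 2026.
17. Brémaud, P., *Point Processes and Queues: Martingale Dynamics*, Springer, 1981, Chapter II.
18. Derman, C., *Finite State Markovian Decision Processes*, Academic Press, 1970.
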